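# Bounded-Delay Joint Source-Channel Coding Approaches the High-SNR Optimum for Positively Correlated Gaussians on a Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M\ge2$ memoryless, jointly Gaussian sources, with nonsingular covariance and nonnegative correlations, sent by separate encoders over a Gaussian multiple access channel with one channel use per source sample. Codes known to attain the optimal high-SNR distortion let the block length tend to infinity at each noise level. We prove that the block length need not grow with the SNR. For fixed covariance and powers and every small $\delta$, a block length polynomial in $1/\delta$ brings the product of the distortions within a factor $1+\delta$ of the infinite-delay bound, once all distortions are small enough. In the same regime, every code of length $n$ loses at least a factor $1+1/(500n)$. For two sources with equal powers and fixed correlation, the ratio of the best distortion at length $n$ to the best distortion at unlimited delay tends to one uniformly over all SNRs. In contrast, two sources sent over orthogonal links at a fixed block length gain nothing from their correlation at high resolution. The main tool is a zero-error code for the adder channel built from quadratic residues.

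## I. Introduction

A single Gaussian source can be sent optimally over a Gaussian channel of the same bandwidth with no delay, by scaling each sample [1]. When two correlated Gaussian sources share a Gaussian multiple access channel (GMAC), scaling is optimal only up to a certain signal-to-noise ratio (SNR). Above it, the best known codes are long.

Lapidoth and Tinguely [2] gave a distortion lower bound for this network and showed that it is tight at high SNR. The bound contains two benefits of correlation: the sources have less joint entropy, and the transmitted signals can add coherently. Their scheme obtains both by sending vector-quantized sources and decoding by joint typicality. The block length goes to infinity first, and the noise goes to zero afterwards.

Floor, Kim, Wernersson, Ramstad, Skoglund and Balasingham [3] asked what remains under a strict delay constraint. They designed two zero-delay mappings. An approximate analysis, which neglects anomalous errors, places the better one about 3.5 to 5 dB from the bound at high SNR. The mapping and the bound were extended to $M$ sources in [4]. The optimal performance of finite-dimensional codes was left open in [3].

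This raises a basic question. Can the bound be approached with a delay that stays bounded as the SNR grows? There is good reason to expect not. At a fixed block length, atypical source vectors keep a fixed probability. A decoder that relies on correlation makes a large error on them, and that error eventually dominates the distortion. Nested lattice quantizers of fixed dimension suffer from this effect [5], and we show that it is unavoidable over orthogonal links.

We prove that on the GMAC the answer is nevertheless yes, for a fixed nonsingular covariance with nonnegative correlations. Both benefits of correlation are obtained. The high-SNR loss at length $n$ is positive, and it decays polynomially in $n$.

The scheme splits each sample into a coarse label and fine digits. An inner code delivers the labels without error, however atypical they are, at an average cost close to their conditional entropy given their sum. It makes room for them by letting a bounded number of fine digits interfere. An outer Slepian–Wolf code [6] then restores those digits. If the outer code fails, the error is only a fixed multiple of the quantization step. A small failure probability that does not depend on the SNR is therefore enough.

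Several ingredients come from earlier work. Sending quantized sources to obtain coherent addition is from [2], and placing fine signals between the levels of a coarse one follows [3]. The inner code uses homophonic coding [7] and randomly shifted tables, as in private simultaneous messages [8]. It is related to *additive randomized encodings* [9], in which a sum of local encodings reveals a function value and nothing else. These exist with statistical security for all functions [10]. Our requirement is different: the decoder must never err, and the sum must have nearly maximal entropy.

Section II states the problem, the bound and the results. Section III constructs and analyzes the scheme. Section IV contains the high-SNR converse and the comparison with orthogonal links. Section V summarizes the paper and lists open problems.

## II. Problem statement and bounds

### A. Problem statement

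The source emits independent copies of a zero-mean Gaussian vector $(x_1,\dots,x_M)$, $M\ge2$. Its covariance matrix $C=(\rho_{ml})$ is positive definite, with $\rho_{mm}=1$ and $\rho_{ml}\ge0$. Boldface denotes a block of $n$ samples, so $n=1$ means zero delay.

Encoder $m$ sends $\mathbf y_m=f_m(\mathbf x_m)\in\mathbb R^n$, subject to $\mathbf E\|\mathbf y_m\|^2\le nP_m$ with $P_m>0$. The receiver observes

$$
\mathbf z=\mathbf y_1+\dots+\mathbf y_M+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\sigma^2I),
$$

where $\mathbf w$ is independent of the sources, and forms estimates $g_m(\mathbf z)$. We call $(D_1,\dots,D_M)$ *achievable at length $n$* if some code has $\mathbf E\|\mathbf x_m-g_m(\mathbf z)\|^2\le nD_m$ for all $m$. Codes may depend on all parameters of the problem. Logarithms are natural, and $[Q]=\{0,\dots,Q-1\}$.

### B. Performance bound

We may assume that the channel inputs have zero mean. Square-integrable functions of $\mathbf x_m$ and $\mathbf x_l$ have correlation at most $\rho_{ml}$, for every $n$ [11], [2, Remark 4.1]. Hence

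$$
\frac1n\mathbf E\Big\|\sum_m\mathbf y_m\Big\|^2\le P_\Sigma:=\sum_{m,l}\rho_{ml}\sqrt{P_mP_l}. \tag{1}
$$

Define the *loss factor*

$$
\Lambda=\frac{P_\Sigma+\sigma^2}{\sigma^2\det C}\prod_{m=1}^M D_m .
$$

Every achievable distortion vector has $\Lambda\ge1$, at any block length. This is the high-resolution form of the bounds in [2], [4], and it also follows from (8) below.

### C. Main results

**Theorem 1.** *There is an integer $k$, depending only on $M$, with the following property. Fix $C$ and $P_1,\dots,P_M$ as above. For every sufficiently small $\delta>0$ there is $d>0$ such that, for every $\sigma>0$, every distortion vector with*

$$
\max_m D_m\le d\qquad\text{and}\qquad \Lambda\ge1+\delta
$$

*is achievable at every length $n\ge\delta^{-k}$.*

**Theorem 2.** *Fix $C$, the powers and $n\ge1$. There is $d_n>0$ such that every distortion vector that is achievable at length $n$ and has $\max_mD_m\le d_n$ satisfies*

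$$
\Lambda\ge1+\frac1{500\,n}.
$$

*This remains true for cooperating encoders, provided that (1) holds.*

The setting of [3] has $M=2$, $\rho_{12}=\rho\in[0,1)$, $P_1=P_2=P$ and $\mathrm{SNR}=P/\sigma^2$. Let $D^{(n)}$ be the infimum of $(D_1+D_2)/2$ at length $n$, let $D^{(\infty)}=\inf_nD^{(n)}$, and put

$$
D_{\rm LB}=\sqrt{\frac{1-\rho^2}{1+2(1+\rho)\mathrm{SNR}}}.
$$

**Corollary 1.** *There is an absolute constant $c>0$ such that, for each fixed $\rho\in[0,1)$ and all sufficiently large $n$,*

$$
\sqrt{1+\frac1{500n}}\le\liminf_{\mathrm{SNR}\to\infty}\frac{D^{(n)}}{D_{\rm LB}}\le\limsup_{\mathrm{SNR}\to\infty}\frac{D^{(n)}}{D_{\rm LB}}\le1+n^{-c}. \tag{2}
$$

*The first inequality holds for every $n\ge1$. Moreover, for each fixed $\rho$,*

$$
\lim_{n\to\infty}\ \sup_{\mathrm{SNR}>0}\ \frac{D^{(n)}}{D^{(\infty)}}=1. \tag{3}
$$

## III. Distributed bounded-delay scheme

We first construct two codes for a noiseless adder. We then embed the second in the GMAC and prove Theorem 1.

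### A. Conditional transfer of one bit

One encoder holds an index $j$ and a bit $b$, and another holds an index $l$. The sum of their signals should deliver $b$ with certainty if $j=l$, and should be nearly uniform otherwise.

**Lemma 1.** *Let $J$ be a finite set, $p$ an odd prime and $\varepsilon_p=(\log 2p)/p$. There are a group $\mathcal G$, which is a product of at most $7p|J|$ cyclic groups of order $2$ or $p$, a map $\phi:\mathcal G\to\{0,1\}$, and random elements $A(j,b)$ and $B(l)$ of $\mathcal G$ with the following properties. For all $j,l\in J$ and $b\in\{0,1\}$, with $A$ and $B$ drawn independently,*

*(a) if $j=l$, then always $\phi(A(j,b)+B(l))=b$;*

*(b) $H(A(j,b)+B(l))\ge\log|\mathcal G|-\mathbf 1\{j=l\}\log2-2\varepsilon_p$.*

*Each encoder needs only a uniform random variable on a fixed set of size at most $|\mathcal G|$.*

*Proof.* **Preassigned bits.** First let $I$ be a finite index set in which each $i$ has a publicly known bit $b_i$. Put $\gamma_i=1$ if $b_i=0$, and let $\gamma_i$ be a fixed nonsquare of $\mathbb F_p$ if $b_i=1$. We work in

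$$
\mathcal G_0=\mathbb F_p^I\times\mathbb F_p\times\mathbb F_2^{I\times\mathbb F_p}.
$$

For $\theta\in\mathbb F_p^I$ and $F\in\mathbb F_2^{I\times\mathbb F_p}$, define

$$
\Phi(\theta)=-2\sum_i\gamma_i\theta_i^2,\qquad \lambda_\theta(F)=\sum_iF(i,\theta_i).
$$

The first encoder, with index $j\in I$, draws $\alpha\in\mathbb F_p$ and $\mu\in\mathbb F_2$ uniformly and sends

$$
A_j=(\alpha e_j,\ 2\gamma_j\alpha^2,\ \mu F_1),\qquad F_1(i,a)=\mathbf 1\{i=j,\ a\ne-\alpha\},
$$

where $e_j$ is the $j$th unit vector. The second encoder, with index $l\in I$, draws $\theta\in\mathbb F_p^I$ uniformly. Let $\theta^*$ be $\theta$ with its $l$th coordinate halved. The encoder draws $F_2$ uniformly subject to $\lambda_{\theta^*}(F_2)=b_l$ and sends

$$
B_l=(\theta,\ \Phi(\theta)+\gamma_l\theta_l^2,\ F_2).
$$

Write the sum as $(\zeta,q,F)$. The vector $\zeta=\theta+\alpha e_j$ is uniform and independent of $\alpha$. The receiver computes

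$$
R=q-\Phi(\zeta)=4\gamma_j\alpha\zeta_j+\gamma_l\theta_l^2=
\begin{cases}\gamma_j(\alpha+\zeta_j)^2,&j=l,\\ 4\gamma_j\alpha\zeta_j+\gamma_l\zeta_l^2,&j\ne l.\end{cases} \tag{4}
$$

It outputs $0$ if $R$ is a nonzero square, $1$ if $R$ is a nonsquare, and $\lambda_\zeta(F)$ if $R=0$.

Suppose $j=l$. If $R\ne0$, the output is $b_j$ by (4). If $R=0$, then $\zeta_j=-\alpha$, so $\theta_j=2\zeta_j$ and $\theta^*=\zeta$. Since $\lambda_\zeta(F_1)=0$, the output is $\lambda_{\theta^*}(F_2)=b_j$.

Now consider the entropy. If $j=l$, the map $\alpha\mapsto R$ is at most two-to-one for each $\zeta$. If $j\ne l$, it is a bijection unless $\zeta_j=0$. In both cases

$$
H(\zeta,q)\ge(|I|+1)\log p-\mathbf 1\{j=l\}\log2-(\log p)/p .
$$

Given $\alpha$ and $\theta$, the table $F$ is uniform on the whole space if $\lambda_{\theta^*}(F_1)=1$, and uniform on an affine hyperplane otherwise. The second case means $\theta_j^*=-\alpha$, which has probability $1/p$. Therefore

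$$
H(A_j+B_l)\ge\log|\mathcal G_0|-\mathbf 1\{j=l\}\log2-\varepsilon_p. \tag{5}
$$

**Freely chosen bits.** Take $I=J\times\{0,1\}$, assign the bit $b$ to the index $(j,b)$, and let $\mathcal G=\mathbb F_2\times\mathcal G_0\times\mathcal G_0$. The second encoder draws a uniform bit $e$. With primes denoting an independent second copy of the construction, set

$$
A(j,b)=(b,\ A_{(j,b)},\ A'_{(j,b)}),\qquad B(l)=(e,\ B_{(l,e)},\ B'_{(l,e+1)}).
$$

If $j=l$, the indices agree in exactly one copy. It is the first copy if $b+e=0$ and the second otherwise. The receiver sees $b+e$ and decodes that copy, which proves (a). If $j\ne l$, the indices agree in neither copy. The first coordinate of the sum is uniform. Conditioning on it and applying (5) twice proves (b). The size bounds can be read from the construction. ∎

Odd characteristic is essential here. In a group of exponent two, (a) would force $A(j,0)+B(l)$ and $A(l,1)+B(j)$ to have disjoint supports for $j\ne l$. They could not both be nearly uniform.

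### B. Zero-error inner code

Let $u=(u_1,\dots,u_M)$ be a vector of labels with an arbitrary joint distribution, each taking values in a set of $L\ge2$ consecutive integers. Put $s=\sum_mu_m$. Encoder $m$ also holds a digit $a_m$, uniform on $[Q_m]$. These digits are independent of each other and of $u$.

**Proposition 1.** *For $0<\delta\le1/2$ there are integers $N,Q_1,\dots,Q_M$ and maps $t_m(u_m,a_m)$ into the nonnegative integers such that $t=\sum_mt_m$ always lies in $[N]$, and*

*(i) $(s,t)$ determines $u$, for all values of the labels and digits;*

*(ii) $H(t\mid u)\ge\log N-H(u\mid s)-4\delta$;*

*(iii) $\log Q_m\le(L/\delta)^{k_1}$, where $k_1$ depends only on $M$.*

*Proof.* We describe randomized encoders. At the end, the digit $a_m$ supplies all the randomness of encoder $m$.

**Codewords.** Let $\kappa$ be the least integer with $2^\kappa\ge L^M/\delta$. Assign to each label vector $u$ a set $\mathcal S(u)\subset\mathbb F_2^\kappa$ of size

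$$
|\mathcal S(u)|=\lfloor(1-\delta)2^\kappa\Pr(u\mid s)\rfloor+1,
$$

where undefined conditional probabilities are taken to be zero. For each value of $s$ these sizes sum to at most $(1-\delta)2^\kappa+L^M\le2^\kappa$. We can therefore make the sets disjoint among vectors with the same sum. Also,

$$
\mathbf E\log\frac{2^\kappa}{|\mathcal S(u)|}\le H(u\mid s)+2\delta. \tag{6}
$$

**A code over a group.** In this step we identify the labels with residues modulo $L$. Encoder 1 draws a uniform mask $\omega=(\omega_2,\dots,\omega_M)\in\mathbb Z_L^{M-1}$ and sends it. Encoder $m\ge2$ adds $u_m$ to coordinate $m$. The receiver obtains

$$
h^*=\omega+(u_2,\dots,u_M).
$$

Encoder 1 also prepares a table with one row for each $h\in\mathbb Z_L^{M-1}$. In row $h$ it draws a uniform element of $\mathcal S(u_1,h-\omega)$. It splits this element into shares $c_2(h),\dots,c_M(h)\in\mathbb F_2^\kappa$, uniformly at random subject to their sum being that element. Different rows use independent draws.

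For each row $h$, each $m\ge2$ and each of the $\kappa$ bits of $c_m(h)$, use a separate copy of Lemma 1 with $J=\mathbb Z_L$. Encoder 1 enters that bit and the index $h_m-\omega_m$. Encoder $m$ enters the index $u_m$, and the other encoders send zero. There are $n_1=\kappa(M-1)L^{M-1}$ copies, so the full sum $\xi$ lies in

$$
\Gamma=\mathbb Z_L^{M-1}\times\mathcal G^{n_1}.
$$

Call a copy *matched* if its indices agree, that is, if $h_m=h_m^*$. All copies in row $h^*$ are matched. The receiver thus learns all shares in that row, and hence an element of $\mathcal S(u)$. Together with $s$, this determines $u$.

**Entropy.** Fix a value of $u$. Let $\chi$ be the list of bits entered in matched copies. It has length $n_0=\kappa(M-1)L^{M-2}$ for every $\omega$.

In a row $h\ne h^*$ at least one share is unmatched, so the matched shares are jointly uniform. In row $h^*$ the shares are uniform subject to their sum lying in $\mathcal S(u)$. Thus

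$$
H(\chi\mid\omega)=n_0\log2-\log\frac{2^\kappa}{|\mathcal S(u)|}.
$$

For this fixed $u$, the sum $\xi$ determines $\omega$, and by Lemma 1(a) it determines $\chi$. Given $\omega$ and all the shares, the copies are independent. Lemma 1(b) now gives

$$
\begin{aligned}
H(\xi)&=H(\omega)+H(\chi\mid\omega)+H(\xi\mid\omega,\chi)\\
&\ge(M-1)\log L+H(\chi\mid\omega)+n_1(\log|\mathcal G|-2\varepsilon_p)-n_0\log2\\
&=\log|\Gamma|-\log\frac{2^\kappa}{|\mathcal S(u)|}-2n_1\varepsilon_p .
\end{aligned}
$$

Choose a prime $p$ between $(4n_1/\delta)^2$ and four times that number. Since $\varepsilon_p\le2/\sqrt p$, the last term is at most $\delta$ in magnitude. Averaging over $u$ and using (6),

$$
H(\xi\mid u)\ge\log|\Gamma|-H(u\mid s)-3\delta .
$$

**From the group to the integers.** Write $\Gamma=\prod_{i=1}^r\mathbb Z_{q_i}$ and put $E=\lceil Mr/\delta\rceil$. Each encoder represents its $i$th coordinate by an integer in $[q_i]$. Encoder 1 adds $q_iE_i$ to it, where the $E_i$ are independent and uniform on $[E]$. The sum in coordinate $i$ is then less than $q_i(E+M)$.

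Let $t_m$ be the integer with these coordinates as mixed-radix digits, using the radices $q_i(E+M)$. No carries occur in the sum $t$, and $t<N:=|\Gamma|(E+M)^r$. Hence $t$ determines $\xi$, which proves (i). Given all group inputs, $t$ is an injective function of the $E_i$. Therefore

$$
H(t\mid u)\ge H(\xi\mid u)+r\log E .
$$

Since $r\log(1+M/E)\le\delta$, this proves (ii).

**Sizes.** A uniform draw from any $\mathcal S(u)$ can be made from a uniform variable on $[(2^\kappa)!]$. All other draws are uniform on sets of fixed size. The number of draws and the logarithms of these sizes are polynomial in $L/\delta$, with degree depending only on $M$. Taking $Q_m$ to be the product of the sizes used by encoder $m$ proves (iii). ∎

### C. Layered encoders and sequential decoder

We prove Theorem 1 with the condition $\Lambda\ge1+c_0\delta$, where $c_0$ depends on $C$ and the powers. Rescaling $\delta$ and increasing $k$ by one then gives the stated form. Constants in $O(\cdot)$ depend only on $C$ and the powers. We first take $\delta$ small, and then take $d$ small depending on $\delta$.

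Three reductions are convenient.

1. It suffices to treat $\lceil\delta^{-k}\rceil\le n<2\lceil\delta^{-k}\rceil$. Every longer block splits into blocks of such lengths.
2. By lowering all $D_m$ by a common factor, we may assume $\Lambda=1+c_0\delta$. Then $\prod_mD_m$ is of order $\sigma^2$, so $\sigma\to0$ as $d\to0$. Also, each $D_m$ is at least a constant times $\sigma^2$.
3. We scale source $m$ to variance $(1-\delta)P_m$, scale $D_m$ accordingly, and keep the same symbols. If $K$ is the new covariance matrix, then $\Lambda$ is given by the same formula with $\det K$ in place of $\det C$. We number the sources so that $D_1$ is smallest. Then $D_1=O(\sigma^{2/M})$.

Set

$$
\eta=\delta^2,\qquad \beta=\delta\sigma,\qquad G=\lceil\delta^{-1}\log(1/\sigma)\rceil,\qquad T=\lceil G/\delta\rceil,
$$

and let $L$ be the least odd integer that is at least $\delta^{-3}$.

**Labels.** For each sample write

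$$
\lfloor x_m/\eta\rfloor=u_m+Lo_m,\qquad |u_m|\le(L-1)/2 .
$$

We call $o_m$ the overflow. Apply Proposition 1 to the labels $u_m$, and put $Q=\prod_mQ_m$. Then $1\le\log Q\le\delta^{-k_2}$ for an integer $k_2$ depending only on $M$. We take $k=3k_2+3$. Note that $N$ and $Q$ do not depend on $\sigma$.

**Fine digits.** Let $\Delta_m=\eta/(N_mQ_m)$, where $N_m$ is the least positive integer for which

$$
\Delta_m^2\le(1-\delta)n^3D_m .
$$

For $m=1$ we take the least such multiple of $T$. As $d\to0$, all $N_m$ and also $N_1/T$ tend to infinity, because $T$ grows only logarithmically in $1/\sigma$. Hence $\Delta_m^2\ge(1-2\delta)n^3D_m$ for small $d$. Expand each sample as

$$
x_m=\eta(u_m+Lo_m)+\Delta_m(Q_mb_m+a_m)+r_m,
$$

with $b_m\in[N_m]$, $a_m\in[Q_m]$ and $0\le r_m<\Delta_m$. For source 1, split further $b_1=Tb_1'+v$ with $v\in[T]$.

**Residuals.** For $n\ge3$, the space $\mathbb R^n$ has a covering by equal balls with density at most $n\log n+n\log\log n+5n$ [12]. Averaging over translations and using Stirling's formula shows that the cube $[0,\Delta_m)^n$ is covered by $V$ balls of radius $\Delta_m/n$, where

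$$
\frac1n\log V\le\frac12\log\frac{n^3}{2\pi e}+O(\delta).
$$

Encoder $m$ describes $\mathbf r_m$ by the index of a ball containing it.

**Inner code and hashes.** Add independent uniform dithers to the digits $a_m$, modulo $Q_m$, and call the results $\tilde a_m$. They are uniform and independent of each other, of the labels and of the noise. Encoder $m$ computes $t_m(u_m,\tilde a_m)$ for each sample. Put

$$
H_m=H(\tilde a_m\mid u,t,\tilde a_1,\dots,\tilde a_{m-1}),\qquad H_0=\tfrac12\log\big(2\pi e(\delta^{-1}+2)^2\big).
$$

Encoder $m$ hashes the block $\tilde{\mathbf a}_m$ into $\lceil e^{n(H_m+2\delta)}\rceil$ values. Encoder 1 also hashes $\mathbf v$ into $\lceil e^{n(H_0+\delta)}\rceil$ values. The hashes are uniformly random functions. Dithers and hashes are known to the receiver and will be fixed below.

The *protected message* of encoder $m$ consists of $\mathbf b_m$ (or $\mathbf b_1'$ for $m=1$), the ball index and its hash values. If there are $\mathcal K_m$ possible messages, put $W_m=\lceil\mathcal K_m^{1/n}\rceil$. The message is written as $n$ digits $\psi_m\in[W_m]$, one for each channel use.

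**Top symbols.** List the integers in the order $0,-1,1,-2,2,\dots$, and write the position of $o$ in this list, counted from zero, in binary as $\sum_i\epsilon_i2^i$. Define $\iota_m(o)=\sum_i\epsilon_i2^{Mi+m-1}$. Then $0\le\iota_m(o)\le(4|o|)^M$. Different encoders use different binary positions, so $\sum_m\iota_m(o_m)$ determines every $o_m$. Put

$$
\tau_m=u_m+ML\,\iota_m(o_m).
$$

Since $|s|<ML/2$, the sum $\sum_m\tau_m$ determines $s$ and all the overflows.

**Channel inputs.** Let $B=T+2G$ and $Z=BN\prod_mW_m$. In each channel use, encoder $m$ sends

$$
y_m=\beta\Big[Z\tau_m+BN\,W_1\cdots W_{m-1}\psi_m+Bt_m+\mathbf 1\{m=1\}(v+G)\Big]. \tag{7}
$$

The received signal thus has four layers:

| Layer | Content | Number of levels |
|---|---|---|
| Top | sum of the labels, and overflows | unbounded |
| Protected | $\psi_1,\dots,\psi_M$ | $\prod_mW_m$ |
| Inner code | $t$ | $N$ |
| Bottom | $v$, with a guard band on each side | $B$ |

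**Decoder.** The receiver rounds $z/\beta$ to the nearest integer. This adds $\nu$, the rounded value of $w/\beta$, to the sum of the brackets in (7). If $|\nu|\le G$, then $v+G+\nu\in[B]$. Successive division with remainder then gives $\sum_m\tau_m$, all $\psi_m$, $t$ and $v+\nu$. By Proposition 1(i), the receiver also knows $u$.

It next decodes $\tilde{\mathbf a}_1,\dots,\tilde{\mathbf a}_M$ in this order. At step $m$ it lists the sequences whose conditional probability, given $\mathbf u$, $\mathbf t$ and the earlier decisions, is at least $e^{-n(H_m+\delta)}$. It outputs the unique listed sequence with the right hash, or a fixed sequence if there is no unique one.

To decode $\mathbf v$, it looks for the unique vector of $[T]^n$ that has the right hash and lies within distance $R_0=\sqrt n(\delta^{-1}+3/2)$ of $\mathbf v+\boldsymbol\nu$. If there is no unique one, it outputs $\mathbf v+\boldsymbol\nu$.

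Finally it removes the dithers, reassembles the sources using the ball centers, and clips each estimate to $[-1/\sigma,1/\sigma]$.

### D. Power and distortion calculation

**Number of levels.** We first show that $\beta Z\le\eta$. The digits $\tilde a_m$ are uniform and independent of $u$, and together with $u$ they determine $t$. Proposition 1(ii) therefore gives

$$
\sum_{m=1}^MH_m=\log Q-H(t\mid u)\le\log Q-\log N+H(u\mid s)+4\delta .
$$

We have $B\le(1+2\delta)T$. Since $N_m$ and $N_1/T$ are large, rounding up $W_m$ adds only $O(\delta)$ to its logarithm. Hence

$$
\begin{aligned}
\log Z&\le\log T+\log N+\sum_{m=1}^M\Big(\log N_m+\frac{\log V}n+H_m\Big)-\log T+H_0+O(\delta)\\
&\le\sum_{m=1}^M\Big(\log\frac{\eta}{\Delta_m}+\frac{\log V}{n}\Big)+H(u\mid s)+H_0+O(\delta).
\end{aligned}
$$

The terms on the right satisfy

$$
\begin{aligned}
\log\frac\eta{\Delta_m}+\frac{\log V}n&\le\log\eta-\frac12\log(2\pi eD_m)+O(\delta),\\
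H(u\mid s)&\le\frac12\log\frac{(2\pi e)^{M-1}\det K}{P_\Sigma}-(M-1)\log\eta+O(\delta),\\
H_0&=\frac12\log\frac{2\pi e\sigma^2}{\beta^2}+O(\delta).
\end{aligned}
$$

The second bound is proved in the Appendix. Adding them, and using $\sigma^2\le\delta P_\Sigma$, we obtain

$$
\log Z\le\log\frac\eta\beta+\frac12\log\frac{\sigma^2\det K}{P_\Sigma\prod_mD_m}+O(\delta)
\le\log\frac\eta\beta-\frac12\log\Lambda+O(\delta).
$$

The implied constant does not depend on $c_0$. A large enough $c_0$ therefore gives $\beta Z\le\eta$.

**Power.** Write $\|\cdot\|_2$ for the root mean square of a random variable. A nonzero overflow requires $|x_m|\ge1/(3\delta)$, and always $|o_m|\le|x_m|+1$. By the Gaussian tail bound,

$$
\|\eta u_m-x_m\|_2=O(\eta),\qquad\|\eta\tau_m-x_m\|_2=O(\eta).
$$

In (7), the terms after $Z\tau_m$ sum to a number in $[Z]$. Thus

$$
\|y_m\|_2\le\eta(\|\tau_m\|_2+1)\le\sqrt{(1-\delta)P_m}+O(\delta^2)\le\sqrt{P_m}.
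$$

This holds for every choice of dithers and hashes.

**Failure of the outer code.** Let $\mathcal F$ be the event that some hash decoder errs when supplied with the correct $\mathbf u$, $\mathbf t$, hash values and $\mathbf v+\boldsymbol\nu$.

Consider step $m$, with the earlier decisions correct. Each positive single-letter conditional probability is at least $1/Q$. By Hoeffding's inequality, the true sequence is missing from the list with probability at most $\exp(-2n\delta^2/\log^2Q)$. The list has at most $e^{n(H_m+\delta)}$ members, so a hash collision has probability at most $e^{-n\delta}$.

For $\mathbf v$, Gaussian concentration gives $\|\mathbf w\|\le(1+\delta)\sigma\sqrt n$, and hence $\|\boldsymbol\nu\|\le R_0$, except with probability at most $e^{-n\delta^2/2}$. The number of integer points in a ball of radius $R_0$ is at most the volume of a ball of radius $R_0+\sqrt n/2$, which is at most $e^{nH_0}$. A collision again has probability at most $e^{-n\delta}$. Altogether,

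$$
\Pr(\mathcal F)\le(2M+2)\exp\Big(-\frac{n\delta^2}{2\log^2Q}\Big).
$$

Fix dithers and hashes for which this bound holds. The code is now deterministic.

**Distortion.** Let $\mathcal E$ be the event that all noise samples in the block have magnitude at most $\sigma\log(1/\sigma)$ and all source samples have magnitude at most $1/\sigma$. On $\mathcal E$ we have $|\nu|\le G$ in every channel use, and clipping cannot increase the error. There are three contributions to the distortion of source $m$.

1. On $\mathcal E\setminus\mathcal F$, only the residual is in error. The distortion per sample is at most $\Delta_m^2/n^3\le(1-\delta)D_m$.

2. On $\mathcal E\cap\mathcal F$, the labels, overflows and protected messages are still correct. Only $\mathbf a_m$ and $\mathbf v$ can be wrong, so the error has norm at most $\Delta_mQ(\|\boldsymbol\nu\|+R_0+2\sqrt n)$. The last factor has fourth moment $O(n^2\delta^{-4})$. By Cauchy–Schwarz, the contribution per sample is at most
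$$
D_m\cdot O\big(n^3Q^2\delta^{-2}\big)\sqrt{\Pr(\mathcal F)}
\le D_m\exp\Big(O(\log\tfrac1\delta)+2\delta^{-k_2}-\tfrac14\delta^{-k_2-1}\Big).
$$
This is at most $\delta D_m/2$ for small $\delta$, whatever the value of $\sigma$.

3. For fixed $n$, the probability of $\mathcal E^c$ decays faster than every power of $\sigma$. Because of clipping, its contribution is $O(\sigma^{-2})\sqrt{\Pr(\mathcal E^c)}=o(\sigma^2)$. This is at most $\delta D_m/2$ for small $d$.

The three contributions sum to at most $D_m$. This proves Theorem 1. ∎

## IV. High-SNR analysis

### A. The loss at a fixed block length

*Proof of Theorem 2.* Let $\mathbf x$ collect all the sources, and let $f(\mathbf x)$ be the total transmitted signal. We use only $\mathbf E\|f(\mathbf x)\|^2\le nP_\Sigma$.

Let $\mathsf P$ be the joint law of $(\mathbf x,\mathbf z)$. Under a second law $\mathsf Q$, let $\mathbf z\sim\mathcal N(0,(P_\Sigma+\sigma^2)I)$, and given $\mathbf z$ let the $\mathbf x_m$ be independent with laws $\mathcal N(g_m(\mathbf z),D_mI)$. Define

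$$
U=\frac{\|\mathbf z-f(\mathbf x)\|^2}{2\sigma^2},\qquad
Y=\sum_m\frac{\|\mathbf x_m-g_m(\mathbf z)\|^2}{2D_m},\qquad
\Psi(\mathbf x)=\frac12\sum_{m,l}(C^{-1})_{ml}\langle\mathbf x_m,\mathbf x_l\rangle,
$$

and $\Theta(\mathbf z)=\|\mathbf z\|^2/(2(P_\Sigma+\sigma^2))+(n/2)\log\Lambda$. Then

$$
\ell:=\log\frac{d\mathsf P}{d\mathsf Q}=Y-U-\Psi(\mathbf x)+\Theta(\mathbf z).
$$

Under $\mathsf P$, we have $\mathbf EY\le Mn/2=\mathbf E\Psi$ and $\mathbf E\Theta\le(n/2)(1+\log\Lambda)$, while $\mathbf EU=n/2$. The relative entropy $\kappa=\mathbf E_{\mathsf P}\ell$ therefore satisfies

$$
0\le\kappa\le\frac n2\log\Lambda. \tag{8}
$$

Put $X=Y-\Psi(g(\mathbf z))+\Theta(\mathbf z)$. The negative part of $\ell$ has $\mathsf P$-expectation at most the total variation distance between $\mathsf P$ and $\mathsf Q$. Pinsker's inequality thus gives $\mathbf E_{\mathsf P}|\ell|\le\kappa+\sqrt{2\kappa}$. If all $D_m\le d_n\le1$, then $\mathbf E_{\mathsf P}|\Psi(\mathbf x)-\Psi(g(\mathbf z))|=O(n\sqrt{d_n})$ by Cauchy–Schwarz. Hence

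$$
\mathbf E_{\mathsf P}|U-X|\le\kappa+\sqrt{2\kappa}+O(n\sqrt{d_n}).
$$

Under $\mathsf P$, the variable $2U$ is chi-squared with $n$ degrees of freedom. Under $\mathsf Q$, the variable $2Y$ is chi-squared with $Mn$ degrees of freedom and is independent of $\mathbf z$. Choose $\omega=\sqrt{2^{4/n}-1}\le\sqrt{15}$. Then

$$
|\mathbf E_{\mathsf P}e^{i\omega U}|=(1+\omega^2)^{-n/4}=\tfrac12,\qquad
|\mathbf E_{\mathsf Q}e^{i\omega X}|\le(1+\omega^2)^{-Mn/4}\le\tfrac14 .
$$

Replacing $U$ by $X$, and then $\mathsf P$ by $\mathsf Q$ with Pinsker's inequality, yields

$$
\tfrac14\le\sqrt{15}\,(\kappa+\sqrt{2\kappa})+\sqrt{2\kappa}+O(n\sqrt{d_n}).
$$

If $\kappa\le10^{-3}$, the first two terms on the right total less than $0.23$. This is impossible when $d_n$ is small. So $\kappa>10^{-3}$, and (8) gives $\Lambda\ge e^{2\kappa/n}\ge1+1/(500n)$. ∎

### B. Uniformity in the SNR

*Proof of Corollary 1.* Normalize $P=1$. The average distortion $D$ of any code satisfies $D^2\ge D_1D_2=\Lambda D_{\rm LB}^2$. Either $D>d_n/2$ or Theorem 2 applies. Since $D_{\rm LB}\to0$, this proves the first inequality of (2). For the last inequality, apply Theorem 1 with $\delta=n^{-1/k}$ and $D_1=D_2=\sqrt{1+\delta}\,D_{\rm LB}$.

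We turn to (3). Concatenating codes shows that $nD^{(n)}$ is subadditive, so $D^{(n)}\to D^{(\infty)}$ at each SNR. By time sharing, $D^{(\infty)}$ is convex in the SNR, and hence continuous on $(0,\infty)$. The rate-distortion bound for one source gives

$$
\frac1{1+2(1+\rho)\mathrm{SNR}}\le D^{(\infty)}\le1 .
$$

So $D^{(\infty)}$ is positive and extends continuously to $\mathrm{SNR}=0$.

Given a small $\delta$, Theorem 1 supplies $n_*$ and $S_*$ such that

$$
D^{(n)}\le(1+\delta)D_{\rm LB}\le(1+\delta)D^{(\infty)}\qquad\text{for } n\ge n_*,\ \mathrm{SNR}\ge S_* .
$$

On $[0,S_*]$ the functions $D^{(n)}$ are nonincreasing and converge pointwise to a positive continuous limit. The convergence there is therefore uniform, also in ratio. ∎

### C. Comparison with orthogonal links

The inner code depends on the signals being added. Without addition, correlation is of no use at high resolution and fixed delay.

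**Proposition 2.** *Let $M=2$, and fix $\rho\in[0,1)$ and $n$. Suppose the receiver observes $z_1$ and $z_2$, where $z_m$ is produced from $\mathbf x_m$ alone, through independent channels, and $I(\mathbf x_1;z_1)+I(\mathbf x_2;z_2)\le nR$. Along any sequence of such systems with $D_1,D_2\to0$,*

$$
\liminf D_1D_2\,e^{2R}\ge1 .
$$

*Proof.* The Markov structure gives

$$
I(\mathbf x_1;z_1)=I(\mathbf x_2;z_1)+I(\mathbf x_1;z_1,z_2\mid\mathbf x_2)\ge I(\mathbf x_2;z_1)+\frac n2\log\frac{1-\rho^2}{D_1}.
$$

Let $(\mathbf x_2',z_2')$ be a copy of $(\mathbf x_2,z_2)$ that is independent of everything else, and put $\tilde{\mathbf x}=g_1(z_1,z_2')$.

For $\epsilon>0$, consider the probability that the error of $g_1$ exceeds $\epsilon$, conditional on the two source vectors. As a function of those vectors it is bounded, and it tends to zero in probability under their joint law. The product of the marginals is a fixed law that is absolutely continuous with respect to the joint law. The same convergence therefore holds under the product law. This says that $\tilde{\mathbf x}\to\mathbf x_1$ in probability.

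By data processing and the lower semicontinuity of mutual information,

$$
\liminf I(\mathbf x_2;z_1)\ge\liminf I(\mathbf x_2;\tilde{\mathbf x})\ge I(\mathbf x_2;\mathbf x_1)=-\frac n2\log(1-\rho^2).
$$

Hence $I(\mathbf x_1;z_1)\ge(n/2)\log(1/D_1)-o(1)$. Adding the same bound for source 2 proves the claim. ∎

Take $R=\frac12\log(1+2\,\mathrm{SNR})$, the sum capacity of the GMAC. Proposition 2 then covers orthogonal access. It also covers separate source coding at length $n$ followed by ideal channel codes. At high SNR, such systems stay at least a factor $(1-\rho)^{-1/2}$ above $D_{\rm LB}$ for every fixed $n$. For $\rho=0.95$ this is 6.5 dB. The gap in (2), by contrast, vanishes as $n$ grows.

## V. Summary and future research

For Gaussian sources with a fixed nonsingular covariance and nonnegative correlations, the infinite-delay high-SNR bound on the GMAC can be approached with a delay that does not depend on the SNR. No fixed delay attains it exactly. In the symmetric two-source problem, the limits of long delay and high SNR commute, and finite-length codes converge to the optimum uniformly in the SNR.

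The construction is an existence proof. The exponent $k$ is large, and the required SNR is far beyond practical values. The required delay may also depend on the covariance, and we make no claim of uniformity as it becomes singular.

The true order of the loss remains open between $1/n$ and $n^{-c}$. Our bounds also do not determine the optimal constant at $n=1$. Smaller versions of the code in Lemma 1 would improve $c$, and would be the first step toward a usable scheme.

## Appendix

We prove the bound on $H(u\mid s)$ used in Section III-D. Put $x'=(x_2,\dots,x_M)$, $u'=(u_2,\dots,u_M)$ and $\bar x=\sum_mx_m$. Let $b\in\mathbb R^{M-1}$ satisfy $\mathbf E[x'\mid\bar x]=b\bar x$.

The linear map $x\mapsto(x'-b\bar x,\ \bar x)$ has determinant $\pm1$, and its two parts are independent. The covariance of $x'-b\bar x$ therefore has determinant

$$
\frac{\det K}{\operatorname{Var}\bar x}=\frac{\det K}{(1-\delta)P_\Sigma}.
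$$

Let $\zeta$ be uniform on $[0,1)^{M-1}$ and independent of the sources. With $h$ denoting differential entropy,

$$
H(u\mid s)=H(u'\mid s)=h(u'+\zeta\mid s)\le h\big(\eta(u'+\zeta-bs)\big)-(M-1)\log\eta .
$$

The power calculation showed that $\|\eta u_m-x_m\|_2=O(\eta)$, using only the definition of the labels. Hence $\eta(u'+\zeta-bs)$ differs from $x'-b\bar x$ by $O(\eta)$ in root mean square, and their covariance matrices differ by $O(\eta)$. The second matrix is positive definite, uniformly for small $\delta$. The Gaussian maximum-entropy bound now gives

$$
H(u\mid s)\le\frac12\log\frac{(2\pi e)^{M-1}\det K}{P_\Sigma}-(M-1)\log\eta+O(\delta).\qquad∎
$$
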